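\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\titlelabel{\thetitle.\quad}
\titleformat*{\section}{\bfseries\Large\centering}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{estimator}{Estimator}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Si}{\mathcal{S}_i^\beta}
\newcommand{\tu}{\hat\tau_{\mathrm{unadj}}}
\newcommand{\tv}{\theta_{\mathrm{VIM}}}
\newcommand{\tvh}{\hat\theta_{\mathrm{VIM}}}
\newcommand{\tvs}{\theta_{\mathrm{VIM}}^{*}}

\title{Why Covariate Adjustment Cannot Hurt: A Short Proof under Interference with Low-Order Outcome Interactions}
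\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When experimental units interfere with one another, regression adjustment can make a treatment effect estimate less precise. \citet{WangLi} proposed an adjustment that avoids this. Their main theorem states that its asymptotic variance is the smallest in a class that contains the unadjusted estimator. In this paper, we give a self-contained proof of that theorem in about a page. The price of estimating the adjustment coefficient is controlled by mixed third and fourth moments of locally dependent averages, and a single count of index tuples bounds both. The argument needs no consistency result, uniform convergence, or covariance inequality. It uses only part of the original assumptions and gives a sharper conclusion: the variance is within $O(n^{-2})$ of the variance at the best fixed coefficient, and this order is attained.
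\end{abstract}

\section{Introduction}

Experimenters in medicine, economics, and online platforms usually know something about their units before treatment is assigned. Such covariates can sharpen estimates of treatment effects. When each outcome depends only on the unit's own treatment, using them is also safe: \citet{Lin} showed that a fully interacted regression is asymptotically at least as precise as the difference in means.

Interference removes this safety. If one treatment affects several outcomes, an adjustment that shrinks the variance of each unit's contribution may enlarge the covariances between units, and precision can fall \citep{GaoDing}. \citet{WangLi} restored the guarantee in the low-order interaction model of \citet{CEY}. They estimate the variance saved by each candidate coefficient and select the coefficient with the largest estimated saving. Their Theorem~1 says that this variance-improvement-maximized (VIM) estimator is asymptotically no worse than the unadjusted estimator, or than any other member of the adjusted class.

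In this paper, we give a short proof of that theorem. It rests on the observation that the VIM coefficient has the same form as the estimator it adjusts. Both are averages of bounded terms in which the $i$th term depends only on the treatments in the neighborhood of unit $i$. Beyond this form, we need to know only the mean of the coefficient.

\subsection{Overview of results}

Let $T$ be the estimator that uses the best fixed coefficient. The VIM estimator equals $T-R$, where $R$ is the inner product of two centered averages of the form just described. Thus $\Cov(T,R)$ is a third moment of such averages and $\E(R^2)$ is a fourth moment. A term in either moment vanishes unless each of its indices is close to another in the network. This leaves $O(n)$ of the $n^3$ triples and $O(n^2)$ of the $n^4$ quadruples, so both moments are $O(n^{-2})$. Completing a square then gives the theorem, which is our Theorem~\ref{thm:main}. The whole proof is in Appendices~\ref{app:main} and~\ref{app:lemmas}.

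The original proof \citep[Appendices D.2, D.4, E.1 and E.2]{WangLi} bounds the variance of the coefficient by expanding over tuples of subsets of neighborhoods, using a covariance inequality and a combinatorial estimate from \citet{CEY}. It then proves uniform convergence of an empirical objective and compares minimizers. We need none of these steps. That proof also ends by evaluating the fixed-coefficient variance formula at the estimated coefficient, which describes reusing the coefficient in an independent experiment. For the estimator itself one must control the variance of $R$, whereas only its mean is bounded there. Our argument supplies this control.

Two complements are not needed for the proof. Example~\ref{ex:toy} shows that our error rate is exact, and Proposition~\ref{prop:random} treats competing coefficients that depend on the data.

\subsection{Problem setup}

The units $i\in[n]=\{1,\dots,n\}$ receive independent treatments $Z_i\sim\mathrm{Bernoulli}(p_i)$ with known $p_i$. Unit $i$ has potential outcomes $Y_i(z)$ for $z\in\{0,1\}^n$, an observed outcome $Y_i=Y_i(Z)$, and covariates $X_i\in\mathbb R^{d_X}$, where $d_X$ is fixed. Only $Z=(Z_1,\dots,Z_n)$ is random, and the population may change with $n$. The estimand is the total treatment effect $\tau=n^{-1}\sum_i\{Y_i(\mathbf 1)-Y_i(\mathbf 0)\}$.

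A known directed graph gives each unit a set $\N_i\ni i$ of in-neighbors. Let $d$ be its largest in-degree or out-degree, and write
\[
i\sim i' \quad\text{if}\quad \N_i\cap\N_{i'}\neq\varnothing .
\]
For each $i$, at most $d^2$ units $i'$ satisfy $i\sim i'$, and $i$ is one of them. The symbol $\|\cdot\|$ stands for the Euclidean or operator norm.

\subsection{Related work}

The estimator and the limit theorem are due to \citet{WangLi}, whose April 2026 numbering we follow. The variance-minimizing coefficient of a control variate is classical \citep{Nelson}, and Wang and Li themselves interpret their target coefficient this way in their discussion.

Estimation of this coefficient under a general design goes back at least to \citet{Middleton}; see also \citet{Chang}. The closest result outside \citet{WangLi} that we know is Theorem~1 of \citet{Zhao}. For a Horvitz--Thompson estimator with a scalar control variate under locally dependent sampling, it shows that an unbiased plug-in coefficient changes the variance by $o(n^{-1})$. It allows growing neighborhoods, which we do not, and that paper also treats exposure mappings on networks. Our result concerns a different estimator, with a vector coefficient, and gives the exact order $n^{-2}$. Other adjustments under interference are developed by \citet{Lu} and \citet{Yu}. Without interference, \citet{KelleyWager} compare regression adjustments at order $n^{-2}$.

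Our tools are standard. The count in Lemma~\ref{lem:count} is the usual one in the method of moments for dependency graphs; see \citet{Janson} for its cumulant form. Lemma~\ref{lem:unbiased} is Lemma~1 of \citet{WangLi}. We reprove it with the biased Fourier basis \citep[Chapter 8]{ODonnell}, in the spirit of the Riesz estimators of \citet{HSW}. Our contribution is to reduce the theorem, with its sharp rate, to these two facts.

\section{Covariate Adjustment in the Low-Order Interaction Model}

\subsection{The outcome model and the unadjusted estimator}

Fix an integer $\beta\ge1$ and let $\Si=\{S\subseteq\N_i:|S|\le\beta\}$.

\begin{assumption}[Neighborhood interference]\label{as:nbhd}
$Y_i(z)$ depends on $z$ only through $z_{\N_i}$.
\end{assumption}

\begin{assumption}[Low-order interactions]\label{as:model}
$Y_i(z)=\sum_{S\in\Si}\alpha_{i,S}\prod_{j\in S}z_j$ for some real numbers $\alpha_{i,S}$.
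\end{assumption}

\begin{estimator}[SNIPE; \citealp{CEY}]
With $g(S)=\prod_{j\in S}(1-p_j)-\prod_{j\in S}(-p_j)$, let
\[
\tu=\frac1n\sum_{i=1}^n\omega_iY_i,
\qquad
\omega_i=\sum_{S\in\Si}g(S)\prod_{j\in S}\frac{Z_j-p_j}{p_j(1-p_j)} .
\]
\end{estimator}

Since $g(\varnothing)=0$ and the variables $Z_j-p_j$ are independent and centered,
\begin{equation}\label{eq:omega}
\E(\omega_i)=0,\qquad
M_{ii'}:=\E(\omega_i\omega_{i'})=\sum_{S\in\Si\cap\mathcal S_{i'}^\beta}g(S)^2\prod_{j\in S}\frac1{p_j(1-p_j)} .
\end{equation}
The individual coefficients of the model are estimated by
\begin{equation}\label{eq:alphahat}
\hat\alpha_{i,S}=Y_i\prod_{j\in S}\frac{-1}{p_j}\sum_{U\in\Si:\,U\supseteq S}\ \prod_{l\in U}\frac{p_l-Z_l}{1-p_l}.
\end{equation}

\begin{lemma}[Unbiasedness]\label{lem:unbiased}
Assumptions~\ref{as:nbhd} and~\ref{as:model} imply $\E(\hat\alpha_{i,S})=\alpha_{i,S}$ for all $i$ and all $S\in\Si$.
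\end{lemma}

\subsection{The VIM adjustment}

For a coefficient $\theta\in\mathbb R^{d_X}$, the adjusted estimator is
\[
\hat\tau(\theta)=\frac1n\sum_{i=1}^n\omega_i(Y_i-\theta^\top X_i)=\tu-\theta^\top\Gamma,
\qquad
\Gamma=\frac1n\sum_{i=1}^n\omega_iX_i .
\]
Define the nonrandom quantities
\begin{gather*}
A_n=\frac1n\sum_{i=1}^n\sum_{i'\sim i}\E(\omega_i\omega_{i'})X_iX_{i'}^\top,
\qquad
b_n=\frac1n\sum_{i=1}^n\sum_{i'\sim i}\E(\omega_i\omega_{i'}Y_i)X_{i'},\\
c_{i,S}=\sum_{i'\sim i}\E\Big(\omega_i\omega_{i'}\prod_{j\in S}Z_j\Big)X_{i'} .
\end{gather*}
By \eqref{eq:omega}, $A_n$ is the matrix written $n^{-1}X^\top MX$ in \citet{WangLi}.

\begin{estimator}[VIM; \citealp{WangLi}]
The VIM estimator is $\hat\tau(\tvh)$, where
\begin{equation}\label{eq:vim}
\tvh=\frac1n\sum_{i=1}^n\sum_{S\in\Si}\hat\alpha_{i,S}\,A_n^{-1}c_{i,S}.
\end{equation}
The corresponding population coefficient is $\tv=A_n^{-1}b_n$.
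\end{estimator}

The matrix inverted in \eqref{eq:vim} is not random. This is why $\tvh$ is itself an average over units and needs no linearization.

\section{Large Sample Properties}

\subsection{Assumptions}

The constants below do not depend on $n$.

\begin{assumption}[Boundedness]\label{as:bounded}
For some $C<\infty$ and $p>0$, every unit has $\|X_i\|_1\le C$, $\sum_{S\in\Si}|\alpha_{i,S}|\le C$, and $p\le p_i\le1-p$.
\end{assumption}

\begin{assumption}[Sparsity]\label{as:sparse}
$d=O(1)$.
\end{assumption}

\begin{assumption}[Invertibility]\label{as:inv}
For some $c>0$, every eigenvalue of the symmetric matrix $A_n$ has absolute value at least $c$.
\end{assumption}

\begin{assumption}[Convergence]\label{as:conv}
$A_n\to V_X$ and $b_n\to V_{XY}$ for some finite $V_X$ and $V_{XY}$.
\end{assumption}

Each assumption is all or part of the one with the same number in \citet{WangLi}. We omit their eigenvalue condition on $n^{-1}X^\top X$, their Assumption~6(i), and the centering of the covariates.

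\subsection{Moments of local averages}

A \emph{local average} is a random variable $n^{-1}\sum_{i=1}^nW_i$ in which each $W_i$ is a function of $Z_{\N_i}$ and $|W_i|$ is bounded by a constant that depends on neither $i$ nor $n$. A random vector is a local average if each of its coordinates is one.

\begin{lemma}[Mixed moments]\label{lem:count}
Under Assumption~\ref{as:sparse}, for fixed $k$ and scalar local averages $L_1,\dots,L_k$,
\[
\E\prod_{a=1}^k(L_a-\E L_a)=O\big(n^{-\lceil k/2\rceil}\big).
\]
\end{lemma}

In particular, third and fourth moments obey the same bound $O(n^{-2})$. One lemma therefore handles both error terms in the theorem below.

\subsection{The no-harm property of the VIM estimator}

\begin{theorem}[No worse variance]\label{thm:main}
Let Assumptions~\ref{as:nbhd}--\ref{as:inv} hold.
\begin{enumerate}
\item[(a)] There is a sequence $r_n=O(1/n)$, not depending on $\theta$, such that every $\theta\in\mathbb R^{d_X}$ satisfies
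\begin{equation}\label{eq:finite}
n\big[\Var\hat\tau(\theta)-\Var\hat\tau(\tvh)\big]=(\theta-\tv)^\top A_n(\theta-\tv)-r_n .
\end{equation}
\item[(b)] If Assumption~\ref{as:conv} also holds, then $V_X$ is positive definite and $\tv\to\tvs:=V_X^{-1}V_{XY}$. For every sequence $\theta_n\to\theta^*$ in $\mathbb R^{d_X}$,
\begin{equation}\label{eq:limit}
n\big[\Var\hat\tau(\theta_n)-\Var\hat\tau(\tvh)\big]\to(\theta^*-\tvs)^\top V_X(\theta^*-\tvs)\ge0 .
\end{equation}
In particular, $n[\Var\tu-\Var\hat\tau(\tvh)]\to(\tvs)^\top V_X\tvs\ge0$.
\end{enumerate}
\end{theorem}

Part (b) is Theorem~1 of \citet{WangLi}. Part (a) adds a rate, holds uniformly in $\theta$, and assumes no limits. All variances are exact randomization variances, with $\tvh$ and $\hat\tau$ computed from the same assignment. The rate cannot be improved.

\begin{example}[Toy example]\label{ex:toy}
Take $n$ even, $\N_i=\{i\}$, $\beta=1$, $p_i=1/2$, $X_i=(-1)^i$, and $Y_i(z)=2z_i-1$. Then $\omega_i=2Y_i$, so $\tu=2$ has variance zero. Also $A_n=4$, $b_n=0$, and
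\[
c_{i,\varnothing}=4X_i,\qquad c_{i,\{i\}}=2X_i,\qquad
\hat\alpha_{i,\varnothing}=Y_i-1,\qquad \hat\alpha_{i,\{i\}}=2 .
\]
Let $m=n^{-1}\sum_iX_iY_i$, an average of independent fair signs. We obtain $\tvh=m$, $\Gamma=2m$, and $\hat\tau(\tvh)=2-2m^2$. Since $\E(m^2)=1/n$ and $\E(m^4)=(3n-2)/n^3$, it follows that $r_n=8(n-1)/n^2$.
\end{example}

\subsection{Data-dependent competitors}

In Theorem~\ref{thm:main} the competing coefficient is nonrandom. One may also ask about competitors that converge only in probability.

\begin{proposition}[Random coefficients]\label{prop:random}
Let Assumptions~\ref{as:nbhd}--\ref{as:conv} hold, and let $\theta_n$ be a function of $Z$ that converges in probability to a constant $\theta^*$.
\begin{enumerate}
\item[(a)] If $\E\|\theta_n-\theta^*\|^4\to0$, as happens whenever $\theta_n$ is uniformly bounded, then \eqref{eq:limit} holds.
\item[(b)] With no further condition, the lower limit of the left side of \eqref{eq:limit} is at least $(\theta^*-\tvs)^\top V_X(\theta^*-\tvs)$.
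\item[(c)] For some such $\theta_n$, the left side of \eqref{eq:limit} tends to infinity.
\end{enumerate}
\end{proposition}

Thus no convergent coefficient, random or not, has smaller asymptotic variance than the VIM coefficient. Part (c) shows that the inequality in (b) cannot be made an equality.

\section{Discussion}

The outcome model enters the proof only to show that $\tvh$ is a local average whose mean is the variance-minimizing coefficient. The same argument therefore gives \eqref{eq:finite} for any baseline estimator, centered control variate, and estimated coefficient that are local averages, provided the coefficient has that mean.

The result also carries over to mean squared error. The SNIPE estimator is unbiased \citep{CEY}, so the VIM estimator has bias $-\E[(\tvh-\tv)^\top\Gamma]$. By Lemma~\ref{lem:count} with $k=2$, its square is $O(n^{-2})$. As in the original theorem, the degree and the covariate dimension are bounded throughout, and we have not tried to optimize how the constants depend on them.

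\begin{thebibliography}{99}

\bibitem[Chang(2023)]{Chang}
Chang, H. (2023). Design-based estimation theory for complex experiments. arXiv:2311.06891.

\bibitem[Cortez-Rodriguez et~al.(2023)]{CEY}
Cortez-Rodriguez, M., Eichhorn, M., and Yu, C.~L. (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. \emph{Journal of Causal Inference}, 11(1).

\bibitem[Gao and Ding(2023)]{GaoDing}
Gao, M. and Ding, P. (2023). Causal inference in network experiments: regression-based analysis and design-based properties. arXiv:2309.07476.

\bibitem[Harshaw et~al.(2022)]{HSW}
Harshaw, C., S\"avje, F., and Wang, Y. (2022). A general design-based framework and estimator for randomized experiments. arXiv:2210.08698.

\bibitem[Janson(1988)]{Janson}
Janson, S. (1988). Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. \emph{Annals of Probability}, 16(1):305--312.

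\bibitem[Kelley and Wager(2026)]{KelleyWager}
Kelley, A. and Wager, S. (2026). Higher-order asymptotics of regression-adjusted estimators in randomized trials. arXiv:2610.32023.

\bibitem[Lin(2013)]{Lin}
Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. \emph{Annals of Applied Statistics}, 7(1):295--318.

\bibitem[Lu et~al.(2024)]{Lu}
Lu, X., Wang, Y., and Zhang, Z. (2024). Adjusting auxiliary variables under approximate neighborhood interference. arXiv:2411.19789.

\bibitem[Middleton(2018)]{Middleton}
Middleton, J.~A. (2018). A unified theory of regression adjustment for design-based inference. arXiv:1803.06011.

\bibitem[Nelson(1990)]{Nelson}
Nelson, B.~L. (1990). Control variate remedies. \emph{Operations Research}, 38(6):974--992.

\bibitem[O'Donnell(2014)]{ODonnell}
O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

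\bibitem[Wang and Li(2025)]{WangLi}
Wang, X. and Li, S. (2025). Covariate adjustment cannot hurt: Treatment effect estimation under interference with low-order outcome interactions. arXiv:2509.03050, version of April 2026.

\bibitem[Yu et~al.(2026)]{Yu}
Yu, H., Zhao, A., and Liu, H. (2026). Unbiased treatment effect estimation under network interference via neighborhood-excluded cross-fitting. arXiv:2609.23284.

\bibitem[Zhao(2026)]{Zhao}
Zhao, J. (2026). Optimal control variates for survey sampling and causal inference. arXiv:2608.15333.

\end{thebibliography}

\appendix

\section{Proofs of Theorems and Propositions}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $T=\hat\tau(\tv)$, $\delta=\tvh-\tv$, and $R=\delta^\top\Gamma$, so that $\hat\tau(\tvh)=T-R$.

\paragraph{The identity.}
Each $\omega_{i'}$ is centered, and it is independent of $(\omega_i,Y_i)$ unless $i'\sim i$. Hence $\E\Gamma=0$, $n\Var\Gamma=A_n$, and $n\Cov(\Gamma,\tu)=b_n=A_n\tv$. Completing the square gives
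\[
n\Var\hat\tau(\theta)=n\Var\tu-2\theta^\top b_n+\theta^\top A_n\theta
=n\Var T+(\theta-\tv)^\top A_n(\theta-\tv).
\]
Subtracting $n\Var(T-R)$ yields \eqref{eq:finite} with $r_n=n\Var R-2n\Cov(T,R)$.

\paragraph{The remainder.}
By Lemma~\ref{lem:unbiased} and Assumption~\ref{as:model},
\[
\E\tvh=A_n^{-1}\frac1n\sum_{i=1}^n\sum_{S\in\Si}\alpha_{i,S}\,c_{i,S}=A_n^{-1}b_n=\tv ,
\]
so $\E\delta=0$. Since $|\Si|\le2^d$, Assumptions~\ref{as:model}--\ref{as:sparse} make $Y_i$, $\omega_i$, and $\hat\alpha_{i,S}$ uniformly bounded functions of $Z_{\N_i}$. Each $c_{i,S}$ is a sum of at most $d^2$ bounded nonrandom vectors, and $\|A_n^{-1}\|\le1/c$. Thus $\Gamma$ and $\tvh$ are local averages. In particular $\tv=\E\tvh$ is bounded, so $T$ is a local average too. Lemma~\ref{lem:count} with $k=3$ and $k=4$ now gives
\[
\Cov(T,R)=\sum_{a=1}^{d_X}\E\big[(T-\E T)\,\delta_a\Gamma_a\big]=O(n^{-2}),
\qquad
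\Var R\le\sum_{a,b=1}^{d_X}\E\big[\delta_a\Gamma_a\delta_b\Gamma_b\big]=O(n^{-2}).
\]
So $r_n=O(1/n)$, which proves (a).

\paragraph{The limit.}
As $A_n$ is a covariance matrix, its eigenvalues are at least $c$, and so are those of its limit $V_X$. Hence $\tv=A_n^{-1}b_n\to V_X^{-1}V_{XY}$. Setting $\theta=\theta_n$ in \eqref{eq:finite} and letting $n\to\infty$ gives \eqref{eq:limit}. The last claim is the case $\theta_n=0$. \qed

\subsection{Proof of Proposition~\ref{prop:random}}

Let $F=\sqrt n\{\hat\tau(\theta^*)-\E\hat\tau(\theta^*)\}$ and $D=\sqrt n(\theta_n-\theta^*)^\top\Gamma$, so that $n\Var\hat\tau(\theta_n)=\Var(F-D)$. By Theorem~\ref{thm:main}(b) for the constant sequence $\theta^*$, it is enough to compare $\Var(F-D)$ with $\Var F$. Lemma~\ref{lem:count} with $k=4$ shows that $\E F^4$ and $\E\|\sqrt n\,\Gamma\|^4$ are bounded.

(a) By the Cauchy--Schwarz inequality,
\[
\E D^2\le\big(\E\|\theta_n-\theta^*\|^4\;\E\|\sqrt n\,\Gamma\|^4\big)^{1/2}\to0 .
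\]
Hence $\Var(F-D)=\Var F+o(1)$.

(b) Let $B=\{\|\theta_n-\theta^*\|\le1\}$, so that $\PP(B)\to1$. Bounded convergence gives $\E(\|\theta_n-\theta^*\|^4\,1_B)\to0$, and so $\E(D^21_B)\to0$ as in (a). Also $\E(F^21_{B^c})\le\{\E F^4\,\PP(B^c)\}^{1/2}\to0$. Thus $H=(F-D)1_B$ satisfies $\E(H-F)^2\to0$. By the law of total variance,
\[
\Var(F-D)\ge\PP(B)\Var(F-D\mid B)=\E H^2-\frac{(\E H)^2}{\PP(B)}=\Var F+o(1).
\]

(c) Since $A_n\ne0$, there is an assignment $z$ at which $\Gamma$ takes a value $\gamma\neq0$, and $0<\PP(Z=z)\le(1-p)^n$. For any numbers $t_n$, the coefficient $\theta_n=\theta^*+t_n\gamma\,1_{\{Z=z\}}$ tends to $\theta^*$ in probability, and $D=\sqrt n\,t_n\|\gamma\|^21_{\{Z=z\}}$. Choose $t_n$ so that $\Var D=n$. As $\Var F$ is bounded, $\Var(F-D)\to\infty$. \qed

\section{Proofs of Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:unbiased}}

By independence, the functions $\phi_U(z)=\prod_{l\in U}(z_l-p_l)/\sqrt{p_l(1-p_l)}$ are orthonormal under the law of $Z$. Substituting $z_j=p_j+(z_j-p_j)$ in Assumption~\ref{as:model} shows that $Y_i(\cdot)$ lies in the span of $\{\phi_U:U\in\Si\}$. Therefore
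\[
Y_i(z)=\sum_{U\in\Si}\E[Y_i\phi_U(Z)]\,\phi_U(z)
=\E\bigg[Y_i\sum_{U\in\Si}\prod_{l\in U}\frac{p_l-Z_l}{1-p_l}\Big(1-\frac{z_l}{p_l}\Big)\bigg]
\]
as multilinear polynomials in $z$. The coefficient of $\prod_{j\in S}z_j$ is $\alpha_{i,S}$ on the left and, by \eqref{eq:alphahat}, $\E(\hat\alpha_{i,S})$ on the right. \qed

\subsection{Proof of Lemma~\ref{lem:count}}

Write $L_a-\E L_a=n^{-1}\sum_iW_{a,i}$, where the $W_{a,i}$ are centered, uniformly bounded functions of $Z_{\N_i}$. The moment in question is
\[
n^{-k}\sum_{i_1,\dots,i_k\in[n]}\E\big(W_{1,i_1}\cdots W_{k,i_k}\big).
\]
To each tuple attach the graph on $\{1,\dots,k\}$ that joins distinct $a$ and $b$ when $i_a\sim i_b$. If a vertex $a$ is isolated, then $W_{a,i_a}$ is independent of the product of the other factors, and the term is zero. Otherwise the graph has at most $\lfloor k/2\rfloor$ components. Any one such graph arises from at most $n^{\lfloor k/2\rfloor}d^{2k}$ tuples: there are $n$ choices for one index in each component, and at most $d^2$ for each further index along a spanning tree. The number of graphs depends only on $k$, and the terms are bounded. The moment is therefore $O(n^{\lfloor k/2\rfloor-k})=O(n^{-\lceil k/2\rceil})$. \qed

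\end{document}
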